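# The optimal number of simplices for QBB when one variable carries the quadratic term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QBB algorithm underestimates a function on an $n$-simplex by a separable quadratic that interpolates it at the vertices. We ask whether simplicial branching can profit when all quadratic coefficients but one are zero. For minimization over a simplex without further constraints, $M=\Theta(\varepsilon^{-1/2})$ parallel slabs then give accuracy $\varepsilon$. We determine the worst-case number of simplices required by the best rule of radial subdivision. If all subdivision ratios are at least $\alpha$ and QBB starts from its standard initial simplex, the optimal exponent of $M$ is $\Theta(1+n/L)$, where $L=\ln\ln(8/\alpha)$. It is asymptotic to $n/(2L)$ when $L\to\infty$ and $L=o(n)$. In particular, exact bisection needs $\Omega(\varepsilon^{-(n+1)/25})$ simplices in the worst case, however the edges are selected. If the ratios are unrestricted, $n\ge3$ is fixed, and the variable takes distinct values at the initial vertices, the optimal number is $M\exp\Theta((\ln M)^{1-2/n})$ for even $n$. For odd $n$ the corresponding formula contains a further power of $\ln\ln M$.

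**Key words.** *Global optimization, branch-and-bound algorithm, QBB, simplicial division, bisection ratio, low-rank structure.*

## 1. Introduction

In many nonconvex design problems only a few variables are difficult, and the cost of a global method should depend mainly on their number (Konno, Thach, and Tuy, 1997). For example, a quadratic program with $r$ negative eigenvalues can be approximated by solving $O(\varepsilon^{-r/2})$ convex problems (Vavasis, 1992). The QBB algorithm of Zhu and Kuno (2001), a simplicial relative of αBB (Adjiman et al., 1998), seems well suited to such structure. Its underestimator has one quadratic coefficient per variable, and the coefficients of concave terms vanish. If only the first coefficient is positive, a simplex can be deleted as soon as it is thin in the direction $x_1$. However, QBB can make simplices thin only by subdividing them into further simplices. Zhu and Kuno describe bisection with an arbitrary ratio and use the ratio $1/2$. This raises two questions: how many simplices does one difficult variable cost, and does the ratio matter?

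Earlier work on simplicial division mostly concerns the diameter. Kearfott (1978) bounded its decay under longest edge bisection. The rule of Maubach (1995) reaches diameter $h$ with $O(h^{-n})$ simplices. Salmerón, Casado, and Hendrix (2016) and Salmerón et al. (2017) computed smallest longest edge bisection trees in low dimensions. Rules with unrestricted ratios, such as ω-subdivision, have been studied mainly for convergence (Kuno and Ishihama, 2016). Lower bounds valid for all branching rules are known in integer programming (Dey, Dubey, and Molinaro, 2021), where the cells are not simplices.

The closest work that we know concerns anisotropic approximation in the plane. Mirebeau and Cohen (2012) showed that greedy midpoint bisection has the optimal order for functions with positive definite Hessian. Mirebeau (2010, Section 9.3) gave a negative approximation result for the three midpoint bisections of a triangle and considered additional cuts. The idea that midpoints can obstruct anisotropic refinement thus appears there. We know of no earlier determination of the effect of the dimension or the ratio, and of no superlinear lower bound for our problem when the subdivision points are arbitrary.

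In this paper, lower bounds are proved for all trees of radial subdivisions, and a bisection rule is constructed which matches them in the senses stated in the abstract. For each fixed lower bound on the ratio, the worst-case exponent grows linearly with $n$. To keep the exponent bounded, it is necessary and sufficient to allow ratios that are doubly exponentially small in $n$. The lower bounds come from a potential built from the ordered first coordinates of the vertices. The rule chooses its ratio according to how the vertices are distributed between two levels.

## 2. The size of QBB trees

Let $n\ge2$ and $N=n+1$. We consider

$$(P)\qquad f^*=\min\{f(x):x\in S^0\},$$

where $S^0\subset\Re^n$ is an $n$-simplex, $f\in C^2$, and the Hessian satisfies $H_f\preceq2\Delta$ on $S^0$. Here $\Delta=\mathrm{diag}(a_1,\dots,a_n)$ is given, with all $a_j\ge0$ and $a_1>0$. We write

$$\nu=\lfloor n/2\rfloor,\qquad \iota=n-2\nu\in\{0,1\}.$$

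For an exponent $s>1$, the letter $q$ always denotes $s/(s-1)$.

### 2.1 Simplicial partition

Let $S$ have vertices $V^1,\dots,V^N$, and let $U=\sum\lambda_iV^i\in S$ be a point other than a vertex. The *radial subdivision* via $U$ has one child for each $i$ with $\lambda_i>0$, obtained by replacing $V^i$ with $U$. Its *ratio* is the smallest positive $\lambda_i$. It is a *bisection* if $U$ lies on an edge. The subdivisions of ratio $1/2$ are the exact bisections.

The *height* of a point is its first coordinate. The *width* $w(S)$ is the length of the range of $x_1$ on $S$, and $w_j(S)$ is defined likewise for $x_j$.

**Definition 2.1.1.** *For $0\le\alpha\le1/2$ and $h>0$, let $T_\alpha(S,h)$ be the least number of leaves in a finite tree of radial subdivisions with root $S$, all ratios at least $\alpha$, and all leaves of width at most $h$.*

We put $M=w(S)/h$ for the root $S$ under discussion. Clearly $T_\alpha(S,h)\ge M$.

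### 2.2 The quadratic underestimator and the width

The QBB underestimator $F(x)=x^T\Delta x+b^Tx+c$ agrees with $f$ at the vertices of $S$. Hence, for $x=\sum\lambda_iV^i$,

$$F(x)=\sum_i\lambda_if(V^i)-\sum_ja_j\sum_i\lambda_i(V^i_j-x_j)^2.\tag{1}$$

The lower bound is $\mu(S)=\min_SF$. We assume that the upper bound is the value of $f$ at a point of $S^0$ and is no larger than any vertex value computed so far. A simplex is *fathomed* if $\mu(S)$ is at least the upper bound minus $\varepsilon$. The algorithm stops when all leaves are fathomed.

**Proposition 2.2.1.** *Let $h=2\sqrt{\varepsilon/a_1}$.*

*(a) If $\sum_ja_jw_j(S)^2\le4\varepsilon$, then $S$ is fathomed for every $f$.*

*(b) For $f\equiv0$, a fathomed simplex satisfies $a_jw_j(S)^2\le4\varepsilon$ for every $j$.*

*(c) The function $f(x)=\varepsilon\cos(x_1\sqrt{2a_1/\varepsilon})$ satisfies $H_f\preceq2\Delta$. For this function a fathomed simplex has width less than $3h$, even if nonnegative coefficients satisfying the Hessian condition are chosen anew on each simplex.*

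**Proof.** The inner sum in (1) is a variance. It is at most $w_j(S)^2/4$, with equality at the midpoint of an edge realizing $w_j(S)$. This gives (a) and (b).

In (c), the maximum of $\partial^2f/\partial x_1^2$ is $2a_1$, and the period is $\pi h/\sqrt2<3h$. If $w(S)\ge3h$, the first coefficient on $S$ is therefore at least $a_1$. Then (1) gives $\mu(S)\le\varepsilon-9\varepsilon<f^*-\varepsilon$. ∎

Thus, for $\Delta=\mathrm{diag}(a_1,0,\dots,0)$, the worst-case number of leaves under the best rule with ratios at least $\alpha$ is exactly $T_\alpha(S^0,h)$. By (c), updating the coefficients can at best replace $h$ with $3h$.

### 2.3 Lower bounds for all partition rules

Let $y_1\le\dots\le y_N$ be the heights of the vertices of $S$, and put $e_i=y_{i+1}-y_i$. Fix an integer $k$ with $1\le k\le N/2$, put $m=N-2k+1$, and define

$$A=\frac1m\sum_{i=k}^{N-k}y_i,\qquad D=y_{N-k+1}-y_k,\qquad g_p=m(y_{N+1-p}-A)\quad(1\le p\le k).$$

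So $D$ measures the spread of the central vertices, and $g_p$ measures how far the $p$ highest vertices lie above them. A star denotes the same quantity after the reflection $x_1\mapsto-x_1$. Then $0\le g_p\le mw(S)$, and direct summation gives

$$g_p+g_p^*=m(y_{N+1-p}-y_p)+D.\tag{2}$$

Consider a subdivision of ratio at least $\alpha$ via a point of height $z$. Among the vertices with $\lambda_i>0$, choose two distinct ones having the least height $u$ and the greatest height $v$. Then

$$z-u\ge\alpha(v-u),\qquad v-z\ge\alpha(v-u).$$

Let $S'$ be the child in which $u$ is replaced with $z$, and $S''$ the child in which $v$ is replaced with $z$. Primes mark quantities belonging to these children. Reflection interchanges their roles.

Let $\kappa(t)=\#\{i:y_i\le t\}$, so that $e_i$ is the length of the set $\{\kappa=i\}$. Let $\xi_i$ and $\zeta_i$ be the lengths of its intersections with $[u,z)$ and $[z,v)$, respectively.

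**Proposition 2.3.1.** *Put $d=\sum_{i=k}^{N-k}\xi_i$. Then $m(A'-A)=d$, $A''\le A$, and*

$$g_p'\ge g_p-d,\qquad D''\ge d,\qquad g_{p-1}''\ge g_p\ \ (p\ge2).\tag{3}$$

*Moreover, for $1\le i<N$,*

$$e_i'+e_i''-e_i=(e_i-\xi_i-\zeta_i)+\xi_{i+1}+\zeta_{i-1},\tag{4}$$

*and the three terms on the right are nonnegative.*

**Proof.** We have $\kappa'=\kappa-1$ on $[u,z)$ and $\kappa''=\kappa+1$ on $[z,v)$, with no change elsewhere. Consequently

$$y_i'=y_i+\xi_i,\qquad y_i''\le y_i\le y_{i+1}'',$$

$$e_i'=e_i-\xi_i+\xi_{i+1},\qquad e_i''=e_i-\zeta_i+\zeta_{i-1}.$$

Also $\xi_i+\zeta_i\le e_i$, so $e_i''\ge\xi_i$. Summing over $k\le i\le N-k$ gives $D''\ge d$. The other assertions follow by substitution. ∎

In words, any progress of the central vertices in $S'$ reappears as spread in $S''$. The following potential exploits this.

**Definition 2.3.1.** *Let $s>1$. We use one of two settings.*

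*(I) $m+1>2s$, with $\ell=k$, $\gamma=2s/(m+1)$, and $X=D$.*

*(II) $n$ is odd, $k=N/2$, and $q>8s$, with $\ell=k-1$, $\gamma=8s/q$, and $X=e_k+\frac2q(e_{k-1}+e_{k+1})$.*

*In either setting, put $\gamma_p=\gamma^{q^{\ell-p}}$ for $0\le p\le\ell$, and*

$$\Phi(S)=\max\Big\{X,\ \max_{1\le p\le\ell}\frac{\gamma_p}{s}g_p,\ \max_{1\le p\le\ell}\frac{\gamma_p}{s}g_p^*\Big\}.$$

Note that $\gamma<1$, $\gamma_{p-1}=\gamma_p^q$, and $D\le X\le\Phi(S)\le mw(S)$. The function $\Phi$ is invariant under reflection.

**Theorem 2.3.1.** *Every radial subdivision satisfies*

$$\Phi(S)^s\le\Phi(S')^s+\Phi(S'')^s+(\gamma_0mw(S))^s.\tag{5}$$

*The last term can be omitted unless $\Phi(S)=\gamma_1\max(g_1,g_1^*)/s$. Furthermore, if $\gamma_0\le1/M$, then*

$$T_0(S,h)\ge\frac12\Big(\frac{D(S)}{mw(S)}\Big)^sM^s.\tag{6}$$

**Proof.** Suppose first that $\Phi(S)=\gamma_pg_p/s$; the starred case follows by reflection. By (3) and the convexity of $t\mapsto\max(t,0)^s$,

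$$\Phi(S)^s-\Phi(S')^s\le\Big(\frac{\gamma_p}{s}\Big)^ssg_p^{s-1}d=d\Big(\frac{\gamma_{p-1}g_p}{s}\Big)^{s-1}\le\max\Big\{d,\frac{\gamma_{p-1}g_p}{s}\Big\}^s.$$

By (3), $d\le\Phi(S'')$. If $p\ge2$, then also $\gamma_{p-1}g_p/s\le\Phi(S'')$. If $p=1$, that quantity is at most $\gamma_0mw(S)$.

It remains to treat $\Phi(S)=X$. In setting (I), (2) gives $g_k+g_k^*=(m+1)D$. Hence $X\le\gamma_k\max(g_k,g_k^*)/s$, and the preceding case applies.

In setting (II) we have $m=1$, $g_{k-1}=e_k+e_{k+1}$, and $g_{k-1}^*=e_k+e_{k-1}$. Since $X$ attains the maximum, $8e_{k\pm1}/q\le X$, and so $e_k\ge X/2$. Applying (4) with $i=k-1,k,k+1$ gives

$$X'+X''-X\ge(e_k-\xi_k-\zeta_k)+\frac2q(\xi_k+\zeta_k)\ge\frac2qe_k\ge\frac Xq.$$

Since $1+1/q\ge2^{1/q}$, we obtain $X'^s+X''^s\ge2^{1-s}(X'+X'')^s\ge X^s$. This proves the assertions about (5).

A tree with $T$ leaves has fewer than $T$ inner nodes. If $\gamma_0\le1/M$, each error term in (5) is at most $(mh)^s$, and so is the value of $\Phi^s$ at each leaf. Summing over the tree gives $D(S)^s\le2T(mh)^s$, which is (6). ∎

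When the ratio is bounded below, a correction involving the mean height removes the error term.

**Theorem 2.3.2.** *In either setting, suppose that $0<\alpha\le1/2$, $s\le N$, and*

$$\gamma_1\le\frac{s}{8m},\qquad(3\gamma_1)^q\le\frac{\alpha s}{10N}.\tag{7}$$

*Then every simplex satisfies $T_\alpha(S,h)\ge(\gamma_1/(5s))^sM^s$.*

**Proof.** Let $Y$ be the mean of all $N$ heights, and put

$$G=g_1+\frac m4(Y-A),\qquad\Psi=\max\Big\{\Phi,\ \frac{2\gamma_1}{s}G,\ \frac{2\gamma_1}{s}G^*\Big\}.$$

Write $w=w(S)$. By (2), $\max(g_1,g_1^*)\ge mw/2$. Since $|G-g_1|\le mw/4$, and likewise for the starred quantities,

$$\max(G,G^*)\ge\tfrac12\max(g_1,g_1^*)\ge mw/4.\tag{8}$$

It follows that $\gamma_1mw/(2s)\le\Psi(S)\le5mw/2$. It therefore suffices to prove

$$\Psi(S)^s\le\Psi(S')^s+\Psi(S'')^s\tag{9}$$

and to sum over the tree.

If neither new term attains $\Psi(S)$, then (8) shows that $\Psi(S)=\Phi(S)>\gamma_1\max(g_1,g_1^*)/s$. In that case Theorem 2.3.1 gives (9). By reflection, we may thus assume $\Psi(S)=2\gamma_1G/s$. Then $G\ge mw/4$. Since $y_N'=y_N$,

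$$G'=G-\frac54d+\frac{m(z-u)}{4N}.\tag{10}$$

If $d=0$, then $G'\ge G$ and (9) holds. Otherwise put $\tau=(3\gamma_1)^q/s$, so that $\tau\le\alpha/(10N)$, and distinguish three cases.

*Case 1: $d\ge\tau G$.* By (10), convexity, and $\frac54\cdot2^s\le3^s$,

$$\Psi(S)^s-\Psi(S')^s\le\Big(\frac{3\gamma_1}{s}\Big)^ssG^{s-1}d=d(\tau G)^{s-1}\le d^s\le\Psi(S'')^s.$$

*Case 2: $0<d<\tau G$ and $v<y_N$.* Here $y_N''=y_N$, $A''\le A$, and $Y''\ge Y-w/N$. Hence $G''\ge G-mw/(4N)\ge(1-1/N)G$. By (10), $G'\ge(1-1/(16N))G$. Now (9) follows because $s\le N$ implies

$$\Big(1-\frac1N\Big)^s+\Big(1-\frac1{16N}\Big)^s\ge\frac14+\frac{15}{16}>1.$$

*Case 3: $0<d<\tau G$ and $v=y_N$.* Some $\xi_i$ with $i\le N-k$ is positive, so $u<y_{N-k+1}\le A+D$. From $Y\le y_N$ we get $y_N-A\ge4G/(5m)$. From (7) we get $D\le\Psi(S)\le G/(4m)$. Thus $v-u\ge G/(2m)$, and (10) gives

$$G'-G\ge-\frac{\alpha G}{8N}+\frac{m\alpha(v-u)}{4N}\ge0.$$

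So (9) holds in every case. ∎

### 2.4 A bisection rule with graded ratios

To *cut* a simplex at a given height, repeatedly choose an edge whose ends lie strictly on opposite sides of that level, and bisect it where it crosses the level. Continue in the children until no such edge remains. Each bisection reduces the number of vertices off the level by one. Hence a cut produces at most $2^n$ pieces, each lying on one side.

A simplex is *two-level* if its vertices have only two heights. Its *type* is the smaller of the two multiplicities. This classification is standard for prismoids; see Glazyrin (2009). The *standard initial simplex* of QBB (Zhu and Kuno, 2001, Eqs. 8 and 9) consists of a corner and one further vertex along each coordinate direction. It is two-level of type 1.

Cut a two-level simplex of type $p$ and width $w$ at distance $tw$ from a level containing $P=N-p$ vertices. All bisections have ratio $\min(t,1-t)$, and all pieces are two-level. Those next to that level have width $tw$. On the other side a piece has width $(1-t)w$, and arises when all $P$ vertices and $j<p$ of the others have been replaced. The last replacement must be one of the $P$. Counting the orders of replacement, that side has

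$$\binom{P-1+j}{j}\ \text{ pieces of type }p-j,\qquad0\le j<p.\tag{11}$$

Fix $1<s\le N$. The rule for a two-level root is as follows.

**Step 1 – Ratios.** Put $t_{\nu+1}=1/2$. If $n$ is even, put $c_\nu=1$. If $n$ is odd, put $c_{\nu+1}=1$ and $c_\nu=1/(q2^N)$. For $p=\nu,\dots,1$, define

$$t_p=\Big(\frac{c_p}{2^{N+2}}\Big)^{1/(s-1)},\qquad\eta_p=\frac{st_p}{4N},\qquad c_{p-1}=\eta_pc_p.$$

**Step 2 – Partition.** Cut a piece of type $p$ and width $w>h$ at distance $t_pw$ from a level containing $N-p$ of its vertices.

**Step 3 – Termination.** Repeat Step 2 until all widths are at most $h$.

The numbers $c_p,t_p,\eta_p$ are nondecreasing in $p$, with $c_p\le1$, $t_p\le1/2$, and $\eta_p\le1/8$. Each cut multiplies the width by at most $1-t_1$, so the rule terminates.

**Theorem 2.4.1.** *Let $1<s\le N$, $M\ge1$, and $\Lambda=q^\nu(4N/s+\iota\ln q)$. The following bounds are attained using bisections only.*

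*(a) If $S$ is two-level and $\alpha\le e^{-\Lambda}$, then $T_\alpha(S,h)\le e^{2s\Lambda}M^s$.*

*(b) Every simplex $S$ satisfies $T_0(S,h)\le2^{N^2+N+1}e^{2s\Lambda/q}(2M)^s$.*

**Proof.** Give a piece of type $p$ and width $w$ the weight $c_pw^s$. We first show that Step 2 does not increase the total weight. Normalize $w=1$.

Let $p\le\nu$ and $t=t_p$. The thin pieces have total weight at most $2^Nt^s=c_pt/4$. By (11) and $c_{p-j}\le\eta_p^jc_p$, the other pieces have total weight at most

$$c_p(1-t)^s(1-\eta_p)^{-P}\le c_pe^{-st+2N\eta_p}=c_pe^{-st/2}\le c_p(1-t/4).$$

The sum is at most $c_p$. If $n$ is odd and $p=\nu+1$, then (11) applies to both sides, and exactly two pieces have type $\nu+1$. The total weight is at most $2^{-s}(2+1/q)\le1$, because $2^s\ge s+1$. Consequently, at any stage the widths $w_i$ of the pieces satisfy

$$\sum_iw_i^s\le w(S)^s/c_1.\tag{12}$$

Next we estimate the ratios. With $b=\ln(4N/s)$, Step 1 gives

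$$\ln(1/t_{p-1})+b=q\,(\ln(1/t_p)+b)\qquad(2\le p\le\nu).$$

Also $0<b\le2N/s$ and $\ln(1/t_\nu)\le q(2N+\iota\ln q)/s$. Hence $\ln(1/t_p)\le q^{1-p}\Lambda$ for $1\le p\le\nu$, and this is trivially true for $p=\nu+1$. In particular,

$$t_1\ge e^{-\Lambda},\qquad t_2\ge e^{-\Lambda/q},\qquad c_1\ge t_1^{s-1}\ge e^{-s\Lambda/q}.\tag{13}$$

(a) All ratios are at least $t_1\ge\alpha$, and all leaves have width at least $t_1h$. By (12) and (13), their number is at most $M^s/(c_1t_1^s)\le e^{2s\Lambda}M^s$.

(b) First let $S$ be two-level. Follow the rule, but also stop at pieces of type 1. Every resulting piece has width $w_i\ge t_2h$. Slice each piece of type 1 by successive cuts at distance $h$ from its larger level. By (11), each cut leaves a single remainder, again of type 1. Thus each piece yields at most $2^N\lceil w_i/h\rceil\le2^{N+1}(w_i/(t_2h))^s$ leaves. By (12) and (13), the total is at most $KM^s$, where $K=2^{N+1}e^{2s\Lambda/q}$.

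For the general case, consider simplices that lie in a horizontal slab of thickness $2^ih$ and have at most $j$ vertices in its interior. Let $R_j(i)$ be the supremum of the numbers of leaves they require under bisection. Then $R_j(0)=1$ and $R_0(i)\le K2^{is}$.

If there is an interior vertex $V$, cut at the middle level of the slab. If $V$ is off this level, use it as an end of the bisected edge for as long as it remains a vertex. At most one piece then has $V$ as a vertex interior to its half-slab. All new vertices lie on the middle level. Therefore

$$R_j(i)\le\max\{R_0(i),\ R_j(i-1)+2^NR_{j-1}(i-1)\}.$$

Induction gives $R_j(i)\le2^{Nj}K2^{is}$. Take $j=N$ and $i=\lceil\log_2M\rceil$. ∎

### 2.5 The optimal number of simplices

For a fixed two-level simplex $S^0$, let $\underline s(\alpha)$ and $\overline s(\alpha)$ be the lower and upper limits of $\ln T_\alpha(S^0,h)/\ln M$ as $h\to0$.

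**Theorem 2.5.1.** *Let $0<\alpha\le1/2$ and $L=\ln\ln(8/\alpha)$. There is $c=c(n,\alpha)>0$ such that every simplex satisfies*

$$T_\alpha(S,h)\ge cM^{(n+1)/(2L+10)}\qquad(M\ge1).\tag{14}$$

*For a two-level initial simplex, $\overline s(\alpha)\le n$, and*

$$\overline s(\alpha)\le1+\frac{n}{2(L-\ln L-4)}\qquad\text{if }L\ge7.\tag{15}$$

*Thus both $\underline s(\alpha)$ and $\overline s(\alpha)$ are $\Theta(1+n/L)$, with absolute constants. Both are asymptotic to $n/(2L)$ when $L\to\infty$ and $L=o(n)$.*

**Proof.** Note that $L>1$. Put $s=N/(2L+10)$. If $s\le1$, then (14) follows from $T_\alpha\ge M$. Otherwise take $k=\lfloor N/2+1-3s\rfloor$. Then $1\le k\le N/2$ and $m+1\ge6s$, so setting (I) applies with $\gamma\le1/3$. Moreover $k-1\ge N/2-4s=s(L+1)$ and $q^s\ge e$. Hence

$$\ln(1/\gamma_1)\ge q^{k-1}\ge e^{L+1}\ge e^L+\ln(7.5L+37.5)=\ln\frac{30N}{\alpha s}.$$

The third inequality holds at $L=1$, and for $L>1$ by differentiation. So $\gamma_1\le\alpha s/(30N)$, which implies both conditions in (7). Theorem 2.3.2 gives (14).

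Cutting a two-level simplex in the middle uses exact bisections and gives at most $2^n$ two-level pieces of half the width. Hence $\overline s(\alpha)\le n$.

For (15), put $y=L-\ln L-4\ge1$ and $s=1+n/(2y)$. Then $\ln q\le2y/n\le y$, $q^\nu\le e^y$, and $N/s\le2y$. Thus

$$\Lambda\le9ye^y\le9e^{L-4}\le\tfrac14\ln(8/\alpha)\le\ln(1/\alpha),$$

and Theorem 2.4.1(a) applies. The final assertions follow from these bounds and $\underline s(\alpha)\ge1$. ∎

In fixed dimension the two constructions also match, and the answer depends on the parity of $n$. Put

$$\psi(t)=\begin{cases}t^{-1/\nu},&n\text{ even},\\(\ln t/t)^{1/\nu},&n\text{ odd}.\end{cases}$$

**Theorem 2.5.2.** *Fix $n\ge3$ and the initial simplex $S^0$.*

*(a) If $S^0$ is two-level, then $\underline s(\alpha)-1$ and $\overline s(\alpha)-1$ are both $\Theta(\psi(\ln(1/\alpha)))$ as $\alpha\to0$.*

*(b) If the vertices of $S^0$ have distinct heights, then, as $M\to\infty$,*

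$$T_0(S^0,h)=M\exp\Theta\big((\ln M)^{1-1/\nu}(\ln\ln M)^{\iota/\nu}\big).$$

*The upper bound in (b) holds for every $S^0$ and uses bisections only.*

**Proof.** Let $\theta(q)=q^\nu(\ln q)^\iota$. For any fixed $C>0$, the solution $q>1$ of $\theta(q)=Ct$ tends to infinity with $t$ and satisfies

$$s-1=\frac1{q-1}=\Theta(\psi(t)).\tag{16}$$

All values of $q$ below may therefore be assumed large.

For the lower bounds, use setting (I) with $k=\nu$ and $m=2$ if $n$ is even. Use setting (II) if $n$ is odd. In both cases $\ell=\nu$. For $q\ge256$ we have $\gamma=2s/3\le e^{-1/3}$ in the first case and $\gamma=8s/q\le q^{-1/2}$ in the second. Hence

$$\gamma_0\le e^{-\theta(q)/3}.$$

For (b), choose $\theta(q)=3\ln M$. Since $D(S^0)>0$, (6) gives $T_0\ge cM\exp((s-1)\ln M)$, with $c>0$ independent of $M$. Now apply (16), noting that $\psi(\ln M)\ln M\to\infty$.

For (a), observe that $\gamma_1\to0$ as $q\to\infty$, because $n\ge3$. So for large $q$ the first condition in (7) holds, and

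$$(3\gamma_1)^q\le\gamma_1^{q/2}=\gamma_0^{1/2}\le e^{-\theta(q)/6}.$$

The choice $\theta(q)=6\ln(10N/\alpha)$ gives the second condition. Theorem 2.3.2 yields $\underline s(\alpha)\ge s$, and (16) applies.

For the upper bounds, note that $\Lambda\le(4N+1)\theta(q)$ when $q\ge3$. In (a), choose $\theta(q)=\ln(1/\alpha)/(4N+1)$ and use Theorem 2.4.1(a). In (b), choose $\theta(q)=\ln M$. Theorem 2.4.1(b) gives

$$\ln(T_0/M)\le O(1)+2s\Lambda/q+(s-1)\ln M=O(\psi(\ln M)\ln M).\qquad∎$$

These results have the following consequence for any number of positive coefficients.

**Proposition 2.5.1.** *Fix $n\ge2$, $S^0$, and $\Delta$ with exactly $r\ge1$ positive entries, and let $\varepsilon\to0$ in Problem (P).*

*(a) QBB with exact bisection has $\Omega(\varepsilon^{-(n+1)/25})$ leaves in the worst case, under every edge selection rule.*

*(b) With bisections of unrestricted ratio, the optimal worst-case number of leaves is $\varepsilon^{-r/2-o(1)}$.*

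**Proof.** For $\alpha=1/2$ we have $2L+10<12.5$. So (a) follows from (14) and Proposition 2.2.1(b).

For (b), fix $s\in(1,2]$. Apply Theorem 2.4.1(b) successively to each coordinate with $a_j>0$, on all current pieces, with target width $2\sqrt{\varepsilon/(ra_j)}$. The theorem is uniform over simplices, so this gives $O(\varepsilon^{-rs/2})$ leaves. All are fathomed by Proposition 2.2.1(a), and $s$ may be arbitrarily close to 1.

Conversely, for $f\equiv0$ the projection of a fathomed simplex onto these $r$ coordinates has volume $O(\varepsilon^{r/2})$. These projections must cover that of $S^0$. ∎

**Remarks.**

(I) The loss is caused by the partition scheme. For $r=1$, divide $S^0$ into $\lceil M\rceil$ slabs of width at most $h$. Since $f-a_1x_1^2$ is concave, the variance estimate of Proposition 2.2.1 shows that the best of the $O(n^2M)$ slab vertices is $\varepsilon$-optimal. Each slab has at most $n+3$ facets. In fixed dimension, the slabs can therefore be triangulated with $O(M)$ simplices in all. Under the hypotheses of Theorem 2.5.2(b), radial subdivision cannot attain this order.

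(II) Some condition on the heights is needed in Theorem 2.5.2(b). A simplex of type 1 can be sliced into $O(M)$ pieces, as in the proof of Theorem 2.4.1(b). The ratios used there tend to zero with $h$.

(III) The bounds concern the worst case over $f$, and a particular objective may need far fewer simplices. The lower bounds extend to the constrained problems of Zhu and Kuno, which include (P). No upper bound is claimed when further constraints are present.

## 3. Exact counts for bisection of the widest edge

The most direct adaptation of QBB to $r=1$ bisects an edge of greatest width at its midpoint. On a two-level simplex this rule performs a cut in the middle, so its cost can be computed exactly.

Index two-level simplices by the number $p\in\{1,\dots,n\}$ of vertices on the lower level. By the argument for (11), halving a simplex of index $p$ gives $B_{pp'}$ pieces of index $p'$, where

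$$B_{pp'}=\binom{n-p'}{p-p'}\ \ (p'<p),\qquad B_{pp}=2,\qquad B_{pp'}=\binom{p'-1}{p'-p}\ \ (p'>p).$$

Let $\rho_n$ be the spectral radius of $B$, and let $\varphi=(1+\sqrt5)/2$.

**Proposition 3.1.** *For fixed $n$ and a two-level root, this rule reaches width $h$ with $\Theta(M^{\log_2\rho_n})$ leaves. As $n\to\infty$, $\log_2\rho_n=n\log_2\varphi+O(\ln n)$.*

**Proof.** The number of leaves is a row sum of $B^{\lceil\log_2M\rceil}$. Since $B$ is positive, the first assertion follows from the Perron–Frobenius theorem.

With $\pi_p=(p-1)!\,(n-p)!$ we have $\pi_pB_{pp'}=\pi_{p'}B_{p'p}$. So $B$ is similar to the symmetric matrix with entries $\sqrt{B_{pp'}B_{p'p}}$. Expanding $(\varphi^{-1}+\varphi^{-2})^i=1$ gives $\binom ij\le\varphi^{2i-j}$. Each off-diagonal entry of the symmetric matrix is therefore at most $\varphi^{n-1}$, and $\rho_n\le2+(n-1)\varphi^{n-1}$.

The entries with $p+p'=N$ show that $\rho_n\ge\binom{n-1-i}{i}$ for $0\le i\le(n-1)/2$. These binomial coefficients sum to the $n$th Fibonacci number, so $\rho_n\ge\varphi^{n-2}/n$. ∎

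The first values are listed in Table 1. They are obtained by identifying $p$ with $N-p$. For $n=5$, the dimension of the test problem of Zhu and Kuno, the reduced matrix has rows $(3,2,1)$, $(8,5,2)$, $(12,6,2)$ and characteristic polynomial $(x+1)(x^2-11x+2)$. Halving the width then multiplies the number of simplices by about $10.8$, while the number of slabs only doubles.

## 4. Conclusion

For minimization over a simplex, vanishing quadratic coefficients give QBB little worst-case benefit unless very unbalanced bisections are allowed. With one positive coefficient and the standard initial simplex, the optimal exponent has order $1+n/\ln\ln(8/\alpha)$. Unrestricted ratios restore the exponent $r/2$ of $1/\varepsilon$ for $r$ positive coefficients. For $r=1$, $n\ge3$, and distinct initial heights, an unbounded extra factor remains, and the order of its logarithm has been determined.

Two questions are left open. For exact bisection, the optimal exponent of $M$ lies between $0.08n$ and $(0.695+o(1))n$, and its leading constant is unknown. For $r\ge2$, the sharp dependence on $\alpha$ is also unknown.

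## Tables

Table 1. Growth of the tree under exact bisection of the widest edge, from a two-level root.

| $n$ | $\rho_n$ | Exponent of $M$ | Exponent of $1/\varepsilon$ |
|---|---|---|---|
| 2 | $3$ | 1.58 | 0.79 |
| 3 | $(5+\sqrt{17})/2$ | 2.19 | 1.09 |
| 4 | $7$ | 2.81 | 1.40 |
| 5 | $(11+\sqrt{113})/2$ | 3.43 | 1.72 |
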